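# Convergence of Successive Concave Sparsity Approximation under Arbitrary Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive concave sparsity approximation (SCSA) algorithm replaces the $\ell_0$ norm by $\sum_i f(|x_i|/\sigma)$ and runs iterative thresholding while $\sigma$ is driven to zero. Its existing convergence theorem concerns a single value of $\sigma$. We determine exactly which functions $f$ make the complete algorithm converge for all data and all schedules $\sigma_k\to0$: those for which $f'(ut)/f'(t)$ has a limit as $t\to\infty$ for every $u>1$. For such functions, which include the exponential one used in practice, all step sizes bounded away from $2/M$ from below are admissible, where $M$ is the Lipschitz constant of the gradient of the loss. This bound is optimal. Nothing is assumed about the sensing matrix, the boundedness of the iterates, or the monotonicity or speed of the schedule. For least squares with vanishing step sizes, the result extends to acceleration with momentum bounded away from one. For a fixed $\sigma$, we also find the exact step-size threshold, which is at least twice the original bound.

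## I. Introduction

Compressed sensing seeks a sparse vector in $\mathbb R^m$ from $n<m$ noisy linear measurements $b$, taken with a matrix $A\in\mathbb R^{n\times m}$. Since the $\ell_0$ norm is hard to minimize and the $\ell_1$ norm biases large entries, many algorithms pass gradually from one to the other. The SCSA algorithm of Malek-Mohammadi, Koochakzadeh, Babaie-Zadeh, Jansson, and Rojas [1] does so through the programs

$$\min_x\ g_\sigma(x)=h(x)+\lambda\sigma F_\sigma(|x|),\qquad F_\sigma(|x|)=\sum_{i=1}^m f(|x_i|/\sigma).\tag{1}$$

Here $\lambda>0$, $h$ is a convex loss such as $\|Ax-b\|^2$, and $f$ is a concave delta approximating (DA) function such as $1-e^{-t}$.

If the inner iterations of SCSA are numbered consecutively across all values of $\sigma$, they read

$$\begin{aligned}
y_k&=x_k+\beta_k(x_k-x_{k-1}),\qquad u_k=y_k-\mu_k\nabla h(y_k),\\
x_{k+1}&\in\operatorname*{argmin}_x\Big\{\frac1{2\mu_k}\|x-u_k\|^2+\lambda\sigma_kF_{\sigma_k}(|x|)\Big\},
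\end{aligned}\tag{2}$$

with $x_{-1}=x_0$ and $\mu_k,\sigma_k>0$. The choice $\beta_k=0$ gives the iterative thresholding (IT) instance, and positive $\beta_k$ give the fast (FIT) instance.

Let $M$ be the Lipschitz constant of $\nabla h$, and let $M'=(\lambda/\sigma)\sup_{t\ge0}(-f''(t))$. The main theorem of [1] (Theorem 2 there) asserts that IT converges to a stationary point of (1) when $\sigma$ is fixed and $\mu<1/(M+M')$. It covers neither the continuation in $\sigma$ nor the FIT instance, and its step-size bound vanishes as $\sigma\to0$.

### A. Contribution

Our main result is a necessary and sufficient condition on $f$ for (2) to converge under every schedule $\sigma_k\to0$ (Theorems 2 and 3). Both DA functions proposed in [1] satisfy it. The step-size bound for IT is $2/M$, independently of $\sigma$, and FIT is covered with the step sizes of [1] whenever $\sup_k\beta_k<1$. If $\sum_k\mu_k=\infty$, the limit minimizes the loss on its own support, so it has no shrinkage bias.

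For a fixed $\sigma$, Theorem 1 gives convergence with finite length for $\mu<\max\{1/M,\,2/(M+M')\}$ and shows that this threshold cannot be raised.

We impose a mild condition on $h$, which every least-squares loss satisfies. Some condition is unavoidable: the proof in [1] infers convergence from square summability of the steps, and its statement fails for general convex $h$ (Example 1).

### B. Connections to Previous Work

For a fixed cost with the Kurdyka–Łojasiewicz (KL) property, Attouch, Bolte, and Svaiter [2] prove that *bounded* sequences converge when $\mu<1/M$. Bayram [3] reaches $2/(M+M')$ when the loss is strongly convex enough to make the whole cost convex, which excludes $n<m$. Other fixed thresholding rules are analyzed in [4], [5]. Liu, Zhou, and Lin [6] correct the closed-form operator of [1]; we use only its definition in (2). Theorem 1 relies on [2] and on the descent inequality discussed in [3]. What it adds is boundedness and sharpness.

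The closest results on continuation differ from ours as follows.

- Fest et al. [7] treat convex penalties whose weights approach a positive limit with summable deviations.
- Wu, Dong, and Yin [8] treat a coercive nonconvex cost whose parameter is constant after finitely many steps.
- Hu, Hu, and Yang [9] prove approximate recovery under the restricted isometry property.
- Baillon and Cominetti [10] and Cominetti [11] study penalty trajectories with a vanishing scale in convex programming. The asymptotic averages of [11] are convex counterparts of the function $W$ in Appendix B.

To our knowledge, neither direction of the characterization given here was known.

Several of our tools are borrowed. Lemma 2 is a relative of the perceptron cycling theorem [12] and of Meshulam's theorem on projections [13], [14], although we prove it directly. The exclusion of upcrossings is familiar from stochastic approximation [15], and the substitution that removes momentum is familiar from the heavy-ball method [16]. Lemma 3 is a standard fact of regular variation [17], and the category argument in Appendix C is Kingman's [18].

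### C. Notations and Outline

The subscript $i$ always indexes entries, so $x_{k,i}$ is the $i$th entry of $x_k$, and $e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is Euclidean, $\mathbb R^S$ is the subspace of vectors supported in $S$, and $\partial$ is the limiting subdifferential. Soft thresholding, $\mathcal S_\epsilon(t)=\operatorname{sign}(t)\max(|t|-\epsilon,0)$, acts entrywise. The letter $C$ denotes constants that may change between lines and never depend on $k$ or $\epsilon$.

Section II gives the assumptions and the idea of the analysis. Section III states the results, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Main Idea of the Analysis

### A. Motivation

The usual convergence argument needs bounded iterates, a decreasing cost, and a KL inequality. None of these is available for (2). The cost $g_\sigma$ is not coercive, since $f$ is bounded and $A$ has a null space. It need not decrease when $\mu_k>1/M$ or when $\sigma_k$ increases. Finally, it changes infinitely often, and an inner loop may run long enough for a very weak penalty to move the iterate a fixed distance along the null space.

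### B. Properties of DA Functions and Losses

Throughout, $f$ belongs to the class introduced in [1].

**Property 1.** The function $f:\mathbb R\to[-\infty,\infty)$ is concave, vanishes exactly at $0$, and tends to $1$ at $+\infty$. It is real analytic on an open interval containing $[0,\infty)$, and $f''$ is bounded below on $[0,\infty)$.

On $[0,\infty)$, the derivative $f'$ is then nonnegative and nonincreasing. A zero of $f'$ would make $f$ constant, by analyticity. Hence, with $\gamma=f'(0)$,

$$0<f'(t)\le\gamma,\qquad tf'(t)\le f(t)\le1\qquad(t\ge0).\tag{3}$$

**Property 2.** The loss is $h(x)=\ell(Ax)$, where $\ell:\mathbb R^n\to\mathbb R$ is strictly convex, differentiable, and coercive. Its gradient $\nabla h$ is $M$-Lipschitz, with $M>0$.

The matrix $A$ is arbitrary. The last property is the one that decides convergence.

**Property 3.** For every $u>1$, the limit $\lim_{t\to\infty}f'(ut)/f'(t)$ exists.

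The limit is $0$ for $f(t)=1-e^{-t}$ and $u^{-2}$ for $f(t)=t/(1+t)$.

### C. The Main Idea

As $\sigma\to0$, the penalty exerts a sizable force only on entries near zero. We therefore evaluate $h$ after removing those entries by soft thresholding. This gives an approximate descent inequality, which confines the cluster points of a nonconvergent sequence to finitely many affine sets on which $h$ is constant.

Along these sets only the penalty moves the iterate. Under Property 3, the direction of this motion is asymptotically a negative supergradient of one concave function $W$, whatever the schedule. Such a motion *increases* the distance to every point where $W$ is larger. The sequence therefore cannot keep leaving and returning to the cluster points that maximize $W$.

Without Property 3, the direction of motion can reverse at arbitrarily small scales, and a suitable schedule produces oscillation.

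## III. Convergence of the SCSA Algorithm

### A. Boundedness of the Iterates

Put $p_k=(u_k-x_{k+1})/\mu_k$, so that $x_{k+1}=y_k-\mu_k(\nabla h(y_k)+p_k)$.

**Lemma 1.** For all $k$ and $i$:

(a) $|p_{k,i}|\le\lambda\gamma$;

(b) $p_{k,i}=\lambda\operatorname{sign}(x_{k+1,i})f'(|x_{k+1,i}|/\sigma_k)$ if $x_{k+1,i}\ne0$;

(c) $\mu_kp_{k,i}^2\le2\lambda\sigma_k$.

*Proof.* The minimization in (2) is separable. Its first-order conditions give (a) and (b). For (c), compare the scalar cost at $x_{k+1,i}$ with the cost at $u_{k,i}$, which is at most $\lambda\sigma_k$. ∎

To handle IT and FIT together, we consider auxiliary sequences with

$$z_{k+1}=z_k-\eta_k\big(\nabla h(y_k)+p_k\big),\qquad\eta_k>0.\tag{4}$$

For IT, one takes $z_k=x_k$ and $\eta_k=\mu_k$.

**Lemma 2.** Let $h$ possess Property 2 and let (4) hold. If $\{Az_k\}$ and $\{z_k-x_k\}$ are bounded, then so is $\{z_k\}$.

*Proof.* We may assume $\operatorname{null}(A)\ne\{0\}$. For an index set $T$, let $P_T$ be the orthogonal projector onto
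$$N_T=\{v\in\operatorname{null}(A):v_i=0\text{ for }i\in T\}.$$
By hypothesis, there is an $R$ with $\|x_k-P_\emptyset z_k\|\le R$ for all $k$. Let $\omega$ be the smallest nonzero value of $\|P_Te_i\|$ over all $T$ and $i$. Choose $0=r_0<r_1<\dots<r_m$ with
$$\omega\sqrt{r_{j+1}^2-r_j^2}>R+r_j,$$
and define
$$\Phi(z)=\max_T\big\{\|P_Tz\|^2+r_{|T|}^2\big\}.$$

Let $T$ attain the maximum at $z=z_{k+1}$, and write $j=|T|$ and $v=P_Tz$. Comparison with the empty set gives
$$\|P_\emptyset z-v\|^2=\|P_\emptyset z\|^2-\|v\|^2\le r_j^2,$$
so $\|x_{k+1}-v\|\le R+r_j$.

If $v_i\ne0$, then $i\notin T$ and $P_Te_i\ne0$, and $N_{T\cup\{i\}}$ is the orthogonal complement of $P_Te_i$ in $N_T$. Comparison with $T\cup\{i\}$ gives
$$\frac{v_i^2}{\|P_Te_i\|^2}=\|v\|^2-\|P_{T\cup\{i\}}z\|^2\ge r_{j+1}^2-r_j^2.$$
Thus $|v_i|>R+r_j$. It follows that $x_{k+1,i}$ has the sign of $v_i$, and by Lemma 1(b) so does $p_{k,i}$. Hence $\langle v,p_k\rangle\ge0$.

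Since $P_T\nabla h=0$, we have $P_Tz_k=v+\eta_kP_Tp_k$, and so $\|P_Tz_k\|\ge\|v\|$. Therefore $\Phi(z_{k+1})\le\Phi(z_k)$. This bounds $P_\emptyset z_k$, and $z_k-P_\emptyset z_k$ is bounded because $Az_k$ is. ∎

### B. Convergence for a Fixed $\sigma$

The following theorem is proved in Appendix A.

**Theorem 1.** Let $\sigma_k=\sigma$, $\mu_k=\mu$, and $\beta_k=0$ for all $k$, and put
$$\bar\mu=\max\Big\{\frac1M,\ \frac2{M+M'}\Big\}.$$

(a) Suppose that $h$ is real analytic and possesses Property 2, and that $\mu<\bar\mu$. Then every sequence generated by (2) satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$ and converges to a stationary point of (1).

(b) For every $f$, $\lambda$, $\sigma$, $M$, and $\mu>\bar\mu$, there is a scalar loss $h(x)=\frac M2(x-b)^2$ for which (2) generates a nonconvergent sequence.

*Remark 1.* Part (a) covers every nonconstant analytic convex $h$ with Lipschitz gradient that attains its minimum. Indeed, analyticity makes the set of minimizers an affine subspace $x^*+N$, and convexity makes $h$ constant along $N$. So $h=\ell(Ax)$, where the rows of $A$ form an orthonormal basis of $N^\perp$. The function $\ell$ has a unique minimizer and is therefore coercive. It cannot be affine on a segment, since it would then be affine on a whole line.

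### C. Convergence of the Complete Algorithm

We now state the main result. Its proof is in Appendix B.

**Theorem 2.** Let $f$ possess Properties 1 and 3, let $h$ possess Property 2, and let $\{\sigma_k\}$ be any positive sequence tending to $0$. Assume one of the following:

- **(IT)** $\beta_k=0$ for all $k$, and $\limsup_k\mu_k<2/M$;
- **(FIT)** $h(x)=\|Ax-b\|^2$, $0\le\beta_k\le\bar\beta<1$ for all $k$, and $\mu_k\to0$.

Then every sequence generated by (2) converges. If moreover $\sum_k\mu_k=\infty$, its limit $x^*$ satisfies

$$\nabla_ih(x^*)=0\ \text{ if }x_i^*\ne0,\qquad|\nabla_ih(x^*)|\le\lambda\gamma\ \text{ if }x_i^*=0.\tag{5}$$

The converse, proved in Appendix C, needs only one measurement, two unknowns, and a geometric decay of $\sigma$ as in SCSA.

**Theorem 3.** Let $f$ possess Property 1 but not Property 3. Then there are $A\in\mathbb R^{1\times2}$ and $x_0\in\mathbb R^2$ such that the following holds for $h(x)=(Ax-1)^2$. For every $\lambda>0$ and every step-size rule $\sigma\mapsto\mu(\sigma)\in(0,1/M]$, there exist $\bar\sigma>0$, $c\in(0,1/2)$, and positive integers $L_0,L_1,\dots$ such that IT, run from $x_0$ with $L_j$ steps at $\sigma=c^j\bar\sigma$ for $j=0,1,\dots$, does not converge.

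*Remark 2.* Theorem 2 holds for every schedule, so $\sigma_k$ and $\mu_k$ may be chosen adaptively, with any stopping rule for the inner loops. It requires neither analyticity nor the KL property of $h$.

*Remark 3.* The rule $\mu=0.99/(M+M')$ used in [1] gives $\mu_k\to0$. The recursion $t_{k+1}=(1+\sqrt{1+4t_k})/2$, as printed in Subalgorithm 1 there, gives momentum coefficients below $1/2$, so (FIT) applies. The FISTA recursion has $t_k^2$ under the root. It is covered if the momentum is capped below one, or if it is restarted after a bounded number of steps. We make no claim when $\sup_k\beta_k=1$.

*Remark 4.* Consider least squares, and suppose that the columns $A_S$ on the support $S$ of $x^*$ are independent. Then (5) says that $x_S^*=A_S^\dagger b$, which is the oracle estimator for that support. This limiting form was anticipated in [1]. Whether $S$ is the true support is a separate question that depends on $A$ and on the noise.

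## IV. Examples

*Example 1 (a condition on $h$ is needed).* Take $m=1$, $h(x)=\log(1+e^{-x})$, $f(t)=1-e^{-t}$, $\sigma=1$, and $\lambda=1/4$. The loss is convex with Lipschitz gradient. The derivative of $g_\sigma$ is negative for $x\ne0$, and its subdifferential at $0$ is $[-3/4,-1/4]$. Thus (1) has no stationary point.

*Example 2 (the bound $2/M$ is optimal).* Take $h(x)=x^2$, $\beta_k=0$, and $\mu_k=1=2/M$. Lemma 1(c) gives $|x_{k+1}+x_k|\le\sqrt{2\lambda\sigma_k}$. If $|x_0|>\sum_k\sqrt{2\lambda\sigma_k}$, the iterates alternate in sign and stay away from zero.

*Example 3 (Property 3 does not follow from Property 1).* For $t>-1$, put $s=\log(1+t)$ and
$$f(t)=1-\frac{4+\sin s+\cos s}{5(1+t)},$$
and let $f=-\infty$ elsewhere. Then
$$f'(t)=\frac{2(2+\sin s)}{5(1+t)^2}>0,\qquad f''(t)=\frac{2(\cos s-2\sin s-4)}{5(1+t)^3}<0,$$
and Property 1 holds. For $u=e^\pi$, however,
$$\frac{f'(ut)}{f'(t)}=u^{-2}\,\frac{2-\sin\log t}{2+\sin\log t}+o(1)$$
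has no limit. With this $f$ and the step sizes of [1], IT converges for every fixed $\sigma$ on every least-squares problem, yet the complete algorithm can oscillate forever.

## V. Conclusion

Among the DA functions of [1], one condition on the tail of $f'$ characterizes convergence of IT under all continuation schedules. When it holds, convergence needs no assumption on the sensing matrix and persists up to the step-size limit of gradient descent. We leave open the endpoint $\mu=\bar\mu$ for a fixed $\sigma$ and the case of momentum coefficients approaching one.

## Appendix A: Proof of Theorem 1

We use the following consequence of [2, Theorem 2.9] and [19, Theorem 3.1]. Let $g:\mathbb R^m\to\mathbb R$ be continuous and subanalytic, and let $\{x_k\}$ be bounded. Suppose that, for some $a,a'>0$ and all $k$,
$$g(x_{k+1})+a\|x_{k+1}-x_k\|^2\le g(x_k),\qquad\operatorname{dist}\big(0,\partial g(x_{k+1})\big)\le a'\|x_{k+1}-x_k\|.$$
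Then $\{x_k\}$ has finite length and converges to a point $x^*$ with $0\in\partial g(x^*)$.

**(a)** Write $d=x_{k+1}-x_k$. The penalty in (1) becomes convex when $\frac{M'}2\|x\|^2$ is added. Hence the cost minimized in (2) is larger at $x_k$ than at $x_{k+1}$ by at least $\frac12\max\{1/\mu-M',0\}\|d\|^2$. We combine this with the descent lemma,
$$h(x_{k+1})\le h(x_k)+\langle\nabla h(x_k),d\rangle+\tfrac M2\|d\|^2,$$
to obtain
$$g_\sigma(x_{k+1})\le g_\sigma(x_k)-\frac12\max\Big\{\frac1\mu-M,\ \frac2\mu-M-M'\Big\}\|d\|^2.$$
The maximum is positive for $\mu<\bar\mu$. Thus $h(x_k)$ is bounded above, $Ax_k$ is bounded, and Lemma 2 bounds $x_k$.

By optimality in (2), the vector $\nabla h(x_{k+1})+p_k$ belongs to $\partial g_\sigma(x_{k+1})$, and its norm is at most $(M+1/\mu)\|d\|$. Finally, $g_\sigma$ is continuous and subanalytic, because on each closed orthant it agrees with a function analytic near that orthant. The quoted result applies.

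**(b)** Let $\mathcal T(u)$ be a minimizer in the scalar version of (2), and let $\nu=\mu M-1>0$. The iteration is
$$x_{k+1}=\mathcal T(\mu Mb-\nu x_k).$$
If $\nu>1$, take $b=0$. Then $|x_{k+1}|\ge\nu|x_k|-\mu\lambda\gamma$, and the sequence diverges for large $x_0$.

Let $\nu\le1$. Like every selection of a scalar proximal map, $\mathcal T$ is nondecreasing. Also $0\le\mathcal T(u)\le u$ for $u\ge0$. Hence $\psi(u)=u-\nu\mathcal T(u)$ is nonnegative on $[0,\infty)$, vanishes at $0$, and can jump only downward.

Suppose $\psi$ were nondecreasing on $[0,\infty)$. Then $\mathcal T$ would be $1/\nu$-Lipschitz there and would take every value $s>0$. By Lemma 1(b), the preimage of $s$ is $s+\mu\lambda f'(s/\sigma)$, and this function would have slope at least $\nu$. That gives $1-\mu M'\ge\mu M-1$, contrary to $\mu>\bar\mu$.

So there are $0\le u''<u'$ with $\psi(u'')>\psi(u')\ge\psi(0)$. Since $\psi$ has no upward jumps, $\psi(u)=\psi(u')$ for some $u\in[0,u'')$. As $u\ne u'$, we have $\mathcal T(u)\ne\mathcal T(u')$. Define $b$ by
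$$\mu Mb=u+\nu\mathcal T(u')=u'+\nu\mathcal T(u).$$
The iteration then exchanges $\mathcal T(u)$ and $\mathcal T(u')$ forever. ∎

## Appendix B: Proof of Theorem 2

We first record the form in which Property 3 is used.

**Lemma 3.** There is an $\alpha\in[1,\infty]$ with the following property. If $s_k\to s$, $t_k\to t$, and $s\ge t>0$, then
$$\frac{f'(s_k/\sigma_k)}{f'(t_k/\sigma_k)}\to(s/t)^{-\alpha}.$$
For $\alpha=\infty$, this is asserted only when $s>t$, and the limit is $0$.

*Proof.* The limit $\kappa(u)\in[0,1]$ in Property 3 is nonincreasing and satisfies $\kappa(uv)=\kappa(u)\kappa(v)$. If it vanishes at one point, it vanishes for all $u>1$, and we set $\alpha=\infty$. Otherwise $\log\kappa(e^s)$ is additive and monotone, so $\kappa(u)=u^{-\alpha}$; by inversion, this limit holds for all $u>0$. If $\alpha<1$, then $2^jf'(2^j)\to\infty$, contrary to (3). The statement for varying arguments follows by squeezing, since $f'$ is monotone. ∎

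### Step 1: Removing the momentum

We show that (4) holds for sequences satisfying

$$\mu_k\le\eta_k\le C\mu_k,\qquad\limsup_k\eta_k<2/M,\qquad z_k-x_k\to0,\qquad z_k-y_k\to0.\tag{6}$$

This is immediate for (IT). For (FIT), let
$$v_k=x_k-x_{k-1},\qquad a_k=\sum_{j\ge k}\beta_k\cdots\beta_j\le\frac{\bar\beta}{1-\bar\beta}.$$
Then $a_k=\beta_k(1+a_{k+1})$ and $v_{k+1}=\beta_kv_k-\mu_k(\nabla h(y_k)+p_k)$. Hence (4) holds with
$$z_k=x_k+a_kv_k,\qquad\eta_k=(1+a_{k+1})\mu_k\to0.$$
It remains to prove that $v_k\to0$.

Put $G_k=\|\nabla h(z_k)\|$. By Lemma 1(a),
$$\|\nabla h(y_k)+p_k-\nabla h(z_k)\|\le C(\|v_k\|+1).$$
Once $\eta_k\le1/M$, the descent lemma and convexity of the square give
$$\begin{aligned}
h(z_{k+1})&\le h(z_k)-\tfrac12\eta_kG_k^2+C\eta_k(\|v_k\|^2+1),\\
\|v_{k+1}\|^2&\le\bar\beta\|v_k\|^2+C\eta_k^2(G_k^2+\|v_k\|^2+1).
\end{aligned}$$
For least squares, $h(z_k)-\min h\le CG_k^2$. Thus $E_k=h(z_k)-\min h+\|v_k\|^2$ satisfies
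$$E_{k+1}\le(1-c_0\eta_k)E_k+C\eta_k$$
for some $c_0>0$ and all large $k$. So $E_k$ is bounded, and hence so are $G_k$ and $v_k$. It follows that $\|v_{k+1}\|\le\bar\beta\|v_k\|+C\mu_k$, which gives $v_k\to0$.

### Step 2: An approximate descent inequality

Define the Lipschitz function
$$\rho(x)=\max_i\min\{|x_i|,|\nabla_ih(x)|\}.$$
It vanishes exactly when $x$ minimizes $h$ over $\mathbb R^{\operatorname{supp}x}$.

For $\epsilon\in(0,1)$, put $w_k=\mathcal S_\epsilon(z_k)$ and $\Delta_k=w_{k+1}-w_k$. We claim that, for a constant $c_1>0$ independent of $\epsilon$ and all $k\ge k_0(\epsilon)$,

$$h(w_{k+1})\le h(w_k)-\|\Delta_k\|\big(c_1\rho(w_k)+c_1\|\Delta_k\|-C\epsilon\big).\tag{7}$$

Write $d=z_{k+1}-z_k$, and fix $\delta\in(0,1/2)$ with $M\eta_k/2\le1-2\delta$ for large $k$. If $|p_{k,i}|>\epsilon$, then Lemma 1 and (3) give
$$|x_{k+1,i}|\le\lambda\sigma_k/\epsilon,\qquad\mu_k\le2\lambda\sigma_k/\epsilon^2.$$
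For large $k$, this forces $|z_{k+1,i}|\le\epsilon/2$ and $\eta_k\le\delta\epsilon/(2\lambda\gamma)$. If also $|z_{k,i}|>\epsilon$, then $|d_i|\ge\epsilon/2$, so $|p_{k,i}|\le\lambda\gamma\le\delta|d_i|/\eta_k$. Therefore, for large $k$,

$$|p_{k,i}|\le\epsilon+\delta|d_i|/\eta_k\quad\text{whenever }\max\{|z_{k,i}|,|z_{k+1,i}|\}>\epsilon.\tag{8}$$

In particular, (8) applies whenever $\Delta_{k,i}\ne0$. Each $\Delta_{k,i}$ lies between $0$ and $d_i$, and $\|w_k-y_k\|\le C\epsilon$ for large $k$. Using $\nabla h(y_k)=-d/\eta_k-p_k$, we obtain
$$\langle\nabla h(w_k),\Delta_k\rangle\le-\frac{1-\delta}{\eta_k}\langle d,\Delta_k\rangle+C\epsilon\|\Delta_k\|.$$
Since $\langle d,\Delta_k\rangle\ge\|\Delta_k\|^2$, the descent lemma yields

$$h(w_{k+1})\le h(w_k)-\frac\delta{\eta_k}\|\Delta_k\|^2+C\epsilon\|\Delta_k\|.\tag{9}$$

Suppose $\rho(z_k)>2\epsilon$, and let $i$ attain the maximum defining it. Then $|z_{k,i}|>2\epsilon$, so at least a third of the segment from $z_{k,i}$ to $z_{k+1,i}$ lies outside $[-\epsilon,\epsilon]$. That is, $|d_i|\le3|\Delta_{k,i}|$. By (8),
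$$|\nabla_ih(y_k)|\le2|d_i|/\eta_k+\epsilon\le6\|\Delta_k\|/\eta_k+\epsilon.$$
By Lipschitz continuity of $\nabla h$ and $\rho$, it follows that
$$\rho(w_k)\le6\|\Delta_k\|/\eta_k+C\epsilon.$$
This bound also holds when $\rho(z_k)\le2\epsilon$. Together with $1/\eta_k\ge M/2$, it turns (9) into (7).

### Step 3: Convergence of the loss

Let $\mathcal V$ be the finite set of values $\min_{\mathbb R^S}h$, $S\subseteq\{1,\dots,m\}$. These minima are attained because $\ell$ is coercive. We claim that $\rho$ is bounded away from zero on $h^{-1}(I)$ for every closed interval $I$, bounded or not, that is disjoint from $\mathcal V$.

Suppose instead that $h(\xi_j)\in I$ and $\rho(\xi_j)\to0$. Along a subsequence, there is a set $S$ with $\nabla_ih(\xi_j)\to0$ for $i\in S$ and $\xi_{j,i}\to0$ for $i\notin S$. Let $\hat\xi_j$ be the projection of $\xi_j$ onto $\mathbb R^S$, and let $\xi^*$ minimize $h$ on $\mathbb R^S$. Choose $\zeta_j\in\mathbb R^S$ with $A\zeta_j=A(\hat\xi_j-\xi^*)$ and $\|\zeta_j\|\le C\|A\zeta_j\|$. By convexity,
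$$0\le h(\hat\xi_j)-h(\xi^*)\le\langle\nabla h(\hat\xi_j),\zeta_j\rangle=o(1)\|A\zeta_j\|.$$
A coercive convex function grows at least linearly, so $A\zeta_j$ is bounded. Hence $h(\hat\xi_j)$ and $h(\xi_j)$ both tend to $h(\xi^*)\in\mathcal V$, a contradiction.

For such an $I$, small $\epsilon$, and large $k$, inequality (7) now shows two things:

- $h(w_{k+1})\le h(w_k)+C\epsilon^2$;
- $h(w_{k+1})\le h(w_k)$ if $h(w_k)\in I$.

Taking $I=[1+\max\mathcal V,\infty)$ and one small $\epsilon$, we see that $h(w_k)$ is bounded. So $Az_k$ is bounded, and Lemma 2 bounds $z_k$. Consequently, $|h(w_k)-h(z_k)|\le C\epsilon$ for all $\epsilon\in(0,1)$.

If $h(z_k)$ did not converge, we could choose a compact interval $I$ of positive length, disjoint from $\mathcal V$ and strictly between the lower and upper limits. For small $\epsilon$, the values $h(w_k)$ would pass from below $I$ to above $I$ infinitely often. But they can neither jump over $I$ nor increase from a point of $I$. So $h(z_k)$ converges, and

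$$\limsup_{k,l\to\infty}|h(w_k)-h(w_l)|\le C\epsilon.\tag{10}$$

### Step 4: The cluster set

Suppose $\|z_{k+1}-z_k\|\ge r>0$ infinitely often. For small $\epsilon$, we have $\|\Delta_k\|\ge r/2$ at those indices, and (7) gives $h(w_k)-h(w_{k+1})\ge c_1r^2/8$. This contradicts (10). Thus $z_{k+1}-z_k\to0$, and the cluster set $\Omega$ of the bounded sequence $\{z_k\}$ is compact and connected.

Assume, for a contradiction, that $\Omega$ has more than one point. We first show that $\rho=0$ on $\Omega$.

Suppose $\rho(x)>0$ at some $x\in\Omega$. Choose $r>0$ such that $\rho\ge\rho(x)/2$ within distance $3r$ of $x$, and such that some point of $\Omega$ is farther than $2r$ from $x$. There are arbitrarily large $k<l$ with $z_k,\dots,z_{l-1}$ within $2r$ of $x$ and $\|z_l-z_k\|\ge r$. For small $\epsilon$, summing (7) over these indices gives $h(w_k)-h(w_l)\ge c_1\rho(x)r/8$. This again contradicts (10).

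Choose $\bar x\in\Omega$ with a support $S$ of maximal size. After changing the signs of some coordinates and of the corresponding columns of $A$, we may assume $\bar x\ge0$. The set
$$\Omega'=\{x\in\Omega:x_i>0\text{ for all }i\in S\}$$
is open in $\Omega$. Each of its points has support exactly $S$, and so minimizes $h$ on $\mathbb R^S$. By strict convexity of $\ell$, the vector $Ax$ is constant on $\Omega'$.

Let $J\subseteq S$ be the set of coordinates that are not constant on $\Omega'$. It is nonempty, since otherwise $\bar x$ would be isolated in the connected set $\Omega$. Let $P$ be the orthogonal projector onto the span of $\Omega'-\Omega'$. This span lies in $\operatorname{null}(A)\cap\mathbb R^J$, so

$$Pz_{k+1}=Pz_k-\eta_kPp_k,\qquad\|Pp_k\|\le\pi_k:=\sum_{i\in J}|p_{k,i}|.\tag{11}$$

### Step 5: A repulsion inequality

With $\alpha$ as in Lemma 3, define a concave function on $\{x:x_i>0\text{ for }i\in J\}$ by
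$$W(x)=\sum_{i\in J}\int_1^{x_i}t^{-\alpha}\,dt\quad(\alpha<\infty),\qquad W(x)=\min_{i\in J}x_i\quad(\alpha=\infty).$$

Let $K\subseteq\Omega'$ and $K'\subseteq\operatorname{conv}\Omega'$ be nonempty compact sets with $\max_KW<\min_{K'}W$. We claim that there is a $c_2>0$ such that, for all large $k$ with $\operatorname{dist}(z_k,K)\le c_2$,

$$\|P(z_{k+1}-\xi)\|^2\ge\|P(z_k-\xi)\|^2+2c_2\eta_k\pi_k\qquad\text{for all }\xi\in K'.\tag{12}$$

By (11), it suffices to prove $\langle P(\xi-z_k),p_k\rangle\ge c_2\pi_k$. If no $c_2$ works, there is a subsequence along which
$$z_k\to x\in K,\qquad\xi_k\to\xi\in K',\qquad\langle P(\xi_k-z_k),p_k\rangle\le o(1)\pi_k.$$
Along it, $x_{k+1}\to x$ as well, so eventually $p_{k,i}>0$ for $i\in J$. Passing to a further subsequence, let $q_i=\lim p_{k,i}/\pi_k$ for $i\in J$, and put $q_i=0$ otherwise. Since $P(\xi-x)=\xi-x$ and the range of $P$ lies in $\mathbb R^J$, we get $\langle\xi-x,q\rangle\le0$.

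Lemmas 1(b) and 3 identify $q$. If $\alpha<\infty$, then $q_i$ is proportional to $x_i^{-\alpha}$ on $J$. If $\alpha=\infty$, then $q$ is a probability vector supported on the indices attaining $\min_{i\in J}x_i$. In both cases, $q$ is a positive multiple of a supergradient of $W$ at $x$. Since $W(\xi)>W(x)$, this forces $\langle\xi-x,q\rangle>0$. The contradiction proves (12).

### Step 6: There is only one cluster point

Because $\alpha\ge1$ and $\Omega$ is bounded, the coordinates in $J$ are bounded away from zero on $\{x\in\Omega':W(x)\ge W(\bar x)\}$. The coordinates in $S\setminus J$ are constant there. This set is therefore compact, and $W$ attains its maximum over $\Omega'$ on a nonempty compact set $\Omega_1$.

Suppose $\Omega\ne\Omega_1$. Choose $r>0$ such that every point of $\Omega$ within $2r$ of $\Omega_1$ lies in $\Omega'$, and such that some point of $\Omega$ is farther than $2r$ from $\Omega_1$. Put
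$$K=\{x\in\Omega:r\le\operatorname{dist}(x,\Omega_1)\le2r\},\qquad K'=\Omega_1.$$
The set $K$ is nonempty because $\Omega$ is connected.

The sequence travels from distance greater than $2r$ to distance less than $r$ from $\Omega_1$ infinitely often, with steps tending to zero. So there are arbitrarily late blocks of consecutive indices in which $\operatorname{dist}(z_k,\Omega_1)$ stays in $[r,2r]$, starts at $2r+o(1)$, and ends at $r+o(1)$. The iterates in these blocks approach $K$ uniformly. By (12), the function
$$D(z)=\min_{\xi\in\Omega_1}\|P(z-\xi)\|$$
is nondecreasing along each late block. But $D$ is Lipschitz and agrees with $\operatorname{dist}(\cdot,\Omega_1)$ on $K$. This gives $2r\le r$, which is impossible.

Hence $\Omega=\Omega'=\Omega_1$, and $W$ takes a constant value $W_0$ on $\Omega$. We next find $\xi\in\operatorname{conv}\Omega$ with $W(\xi)>W_0$.

- If $\alpha<\infty$, take the midpoint of two distinct points of $\Omega$ and use strict concavity in the coordinates $J$.
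- If $\alpha=\infty$, each coordinate $i\in J$ is nonconstant and at least $W_0$ on $\Omega$. For each such $i$, choose a point of $\Omega$ where it exceeds $W_0$, and average these points.

Apply (12) with $K=\Omega$ and $K'=\{\xi\}$. It holds for all large $k$, so boundedness of $z_k$ gives $\sum_k\eta_k\pi_k<\infty$. By (11), $Pz_k$ converges. Since $P$ is injective on $\Omega$, the set $\Omega$ is a single point, contrary to the assumption of Step 4.

Therefore $z_k$ converges to some $x^*$. By (6), so do $x_k$ and $y_k$.

### Step 7: The limit

If $\sum_k\mu_k=\infty$, then $\sum_k\eta_k=\infty$, and summing (4) gives
$$\frac{\sum_{k<N}\eta_kp_k}{\sum_{k<N}\eta_k}\to-\nabla h(x^*)\qquad(N\to\infty).$$
By Lemma 1 and (3), $|p_{k,i}|\le\lambda\gamma$ for every $i$, and $p_{k,i}\to0$ when $x_i^*\ne0$. This proves (5). ∎

## Appendix C: Proof of Theorem 3

### Step 1: Choice of the matrix

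For $u>1$, let $\underline\kappa(u)$ and $\overline\kappa(u)$ be the lower and upper limits of $f'(ut)/f'(t)$ as $t\to\infty$. Both are nonincreasing. We claim that
$$\underline\kappa(u^-)<\overline\kappa(u^+)\qquad\text{for some }1<u^-<u^+.$$
Otherwise $\overline\kappa=\underline\kappa$ at every continuity point of $\underline\kappa$, so the limit exists outside a countable set. Every $u>1$ is a product of two numbers greater than $1$ outside that set. The limit would then exist for every $u$, contrary to the hypothesis.

Choose $a$ with $\underline\kappa(u^-)<a<\overline\kappa(u^+)$. Set $A=[1\ \ a]$, so that $M=2(1+a^2)$. The two points
$$q^\pm=\frac{(1,u^\pm)}{1+au^\pm}$$
lie on the line $A\xi=1$. They are opposite corners of the open box
$$B=(q_1^+,q_1^-)\times(q_2^-,q_2^+).$$
Let $x_0$ be its center. For $\xi=(\xi_1,\xi_2)$ in the closure of $B$, define
$$H_\sigma(\xi)=f'(\xi_2/\sigma)-af'(\xi_1/\sigma).$$

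By the choice of $a$, both open sets
$$U_\pm=\{\sigma>0:\pm H_\sigma(q^\pm)>0\}$$
accumulate at $0$. The function $H_\sigma$ is nondecreasing in $\xi_1$ and nonincreasing in $\xi_2$. Hence

$$\pm H_\sigma(\xi)\ge\pm H_\sigma(q^\pm)>0\qquad(\xi\in B,\ \sigma\in U_\pm).\tag{13}$$

### Step 2: One iteration

Use the coordinates
$$r(\xi)=A\xi-1,\qquad\tau(\xi)=\langle(a,-1),\xi-x_0\rangle.$$
Fix $\epsilon>0$ such that the compact set $Q=\{|r|\le\epsilon,\ |\tau|\le2\epsilon\}$ lies in $B$.

The gradient step multiplies $r$ by $1-\mu_kM\in[0,1)$ and leaves $\tau$ unchanged, so it maps $Q$ into itself. By Lemma 1(c), thresholding moves each entry by at most $\sqrt{2\lambda\sigma_k/M}$. For sufficiently small $\bar\sigma$, the conditions $x_k\in Q$ and $\sigma_k\le\bar\sigma$ therefore imply $x_{k+1}\in B$. By Lemma 1(b) and (3), for small $\bar\sigma$ they also imply $|Ap_k|\le M\epsilon$. Under these conditions,

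$$|r(x_{k+1})|\le(1-\mu_kM)\epsilon+\mu_kM\epsilon=\epsilon,\qquad\tau(x_{k+1})-\tau(x_k)=\mu_k\lambda H_{\sigma_k}(x_{k+1}).\tag{14}$$

Decrease $\bar\sigma$ further so that the numbers
$$\epsilon_j=(1+a)\sqrt{2^{1-j}\lambda\bar\sigma/M}\qquad(j\ge0)$$
have sum at most $\epsilon$. For $c<1/2$, one step at $\sigma=c^j\bar\sigma$ changes $\tau$ by at most $\epsilon_j$.

### Step 3: Choice of the schedule

For each $N$ and each sign, consider the set of $c\in(0,1/2)$ such that $c^j\bar\sigma\in U_\pm$ for some $j\ge N$. This set is open. It is also dense, because for $0<c_1<c_2<1/2$ the intervals $(c_1^j,c_2^j)$, $j\ge N$, cover all sufficiently small positive numbers. By Baire's theorem, we can fix $c$ such that $c^j\bar\sigma$ visits each of $U_+$ and $U_-$ infinitely often.

We keep a target sign $s$, initially $+$. At level $j$, perform one step with $\sigma=c^j\bar\sigma$. If this $\sigma$ belongs to $U_s$, continue at the same level until $s\,\tau(x_k)\ge\epsilon$, and then reverse $s$. In either case, pass next to level $j+1$.

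The first step at level $j$ changes $\tau$ by at most $\epsilon_j$. Each further step starts with $s\tau<\epsilon$ and, by (13) and (14), increases $s\tau$ by a positive amount not exceeding $\epsilon_j$. By induction, throughout level $j$,
$$|r(x_k)|\le\epsilon,\qquad|\tau(x_k)|\le\epsilon+\epsilon_0+\dots+\epsilon_j\le2\epsilon.$$
So the iterates never leave $Q$.

At a level with $\sigma\in U_s$, each step increases $s\tau$ by at least the fixed amount $\mu(\sigma)\lambda|H_\sigma(q^s)|$. Every level therefore ends after a finite number $L_j\ge1$ of steps. The target sign is reversed infinitely often, so $\tau(x_k)\ge\epsilon$ and $\tau(x_k)\le-\epsilon$ both occur infinitely often. Hence $\{x_k\}$ does not converge. ∎

## References

[1] M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson, and C. R. Rojas, "Successive concave sparsity approximation for compressed sensing," *IEEE Trans. Signal Process.*, vol. 64, no. 21, pp. 5657–5671, 2016; arXiv:1505.06841.

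[2] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[3] İ. Bayram, "On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty," arXiv:1510.07821.

[4] J. Zeng, S. Lin, and Z. Xu, "Sparse regularization: Convergence of iterative jumping thresholding algorithm," arXiv:1402.5744.

[5] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," arXiv:1504.02923.

[6] Y. Liu, Y. Zhou, and R. Lin, "The proximal operator of the piece-wise exponential function and its application in compressed sensing," arXiv:2306.13425.

[7] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, and G. Sarnighausen, "On a fixed-point continuation method for a convex optimization problem," arXiv:2212.12256.

[8] J. Wu, Z. Dong, and J.-F. Yin, "Iterative thresholding pursuit with continuation for $\ell_{1-2}$-regularized sparse recovery," arXiv:2606.05657.

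[9] Y. Hu, X. Hu, and X. Yang, "On convergence of iterative thresholding algorithms to approximate sparse solution for composite nonconvex optimization," *Math. Program.*, vol. 211, pp. 181–206, 2025.

[10] J.-B. Baillon and R. Cominetti, "A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming," *J. Funct. Anal.*, vol. 187, 2001.

[11] R. Cominetti, "Nonlinear averages and convergence of penalty trajectories in convex programming," in *Ill-Posed Variational Problems and Regularization Techniques*, Springer, 1999.

[12] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[13] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[14] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553.

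[15] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[16] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," in *Proc. European Control Conf.*, 2015.

[17] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge Univ. Press, 1987.

[18] J. F. C. Kingman, "Ergodic properties of continuous-time Markov processes and their discrete skeletons," *Proc. London Math. Soc.*, vol. 13, 1963.

[19] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.
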